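# Sharp Bounds for Fixed-Coefficient Methods for Common Fixed Points of Many Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

The viscosity method of Plubtieng and Sriprad handles a countable family of nonexpansive mappings $T_k$ through a weighted average. We determine how much can be gained by any other method whose coefficients are fixed in advance. Consider $m\ge2$ mappings with a common fixed point in an infinite-dimensional Hilbert space, and relative tolerances $\varepsilon_1\le\dots\le\varepsilon_m\le1/4$ for the residuals $\|x-T_kx\|$. The least number of parallel rounds for such a method is $\sum_k1/(\varepsilon_k\varepsilon_{k+1})$, up to absolute constants. The least number of single evaluations is the same up to logarithmic factors. For a countable family, such methods can achieve residuals proportional to $c_k/\sqrt n$ after $n$ rounds exactly when $\sum_kc_k^{-2}<\infty$. We also construct a nonexpansive mapping $W$ that evaluates each of $m$ mappings once and satisfies $\|x-T_kx\|^2\le2C\|x-Wx\|\|x-v\|$ for every common fixed point $v$, with $C\sim(4/\pi^2)\log^2m$. This constant is asymptotically optimal among such constructions with fixed coefficients. A weighted average requires $C\ge m-1$.

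## 1. Introduction

Throughout, $H$ is a real Hilbert space. A mapping $T:H\to H$ is nonexpansive if it is $1$-Lipschitz, and $\operatorname{Fix}(T)$ is its set of fixed points. For a bifunction $F:H\times H\to\mathbb R$, let $EP(F)$ be the set of all $x$ with $F(x,y)\ge0$ for every $y$. Let $A:H\to H$ be $\alpha$-inverse-strongly monotone, let $M$ be maximal monotone with resolvent $J_{M,\lambda}=(I+\lambda M)^{-1}$, and let $I(A,M)$ be the set of zeros of $A+M$.

Extending a scheme of Peng et al. [2], Plubtieng and Sriprad [1] studied the iteration

$$
\begin{gathered}
F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in H,\\
y_n=J_{M,\lambda}(u_n-\lambda Au_n),\qquad x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)S_ny_n,
\end{gathered}\tag{1.1}
$$

where $f$ is a contraction and $B$ is a strongly positive operator. Given nonexpansive mappings $T_1,T_2,\dots$, they follow Aoyama et al. [3] in taking

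$$
S_n=\sum_{k=1}^n\beta_n^kT_k,\qquad \beta_n^k\ge0,\quad\sum_{k=1}^n\beta_n^k=1.\tag{1.2}
$$

They give conditions for strong convergence to a point of $\Omega=\bigcap_k\operatorname{Fix}(T_k)\cap EP(F)\cap I(A,M)$ [1, Corollary 3.3]. The use of such averages goes back to Bruck [4].

For one mapping, the best residual rate is known. Sabach and Shtern [5] proved the rate $O(1/n)$ for viscosity iterations, Lieder [6] found the exact bound for Halpern's iteration, and Park and Ryu [7] proved a matching lower bound for all deterministic methods. For families, Sipoş [8] obtained rates for the individual residuals of a parallel algorithm. Weight-dependent rates for $W$-mappings, under an additional quantitative hypothesis, appear in [9].

Applying [6] to an average of $m$ mappings makes every relative residual at most $\varepsilon$ after $O(m/\varepsilon^2)$ steps, or $O(m^2/\varepsilon^2)$ evaluations. The lower bound of [7] is only of order $1/\varepsilon$. The factors of $m$ arise because the weights in (1.2) sum to one. We ask whether another way of combining the mappings avoids them.

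A *fixed-coefficient method* keeps a list of vectors, initially containing only $x_1$. In each *round* it forms finitely many affine combinations $y$ of listed vectors, and then appends values $T_ky$ to the list. Each appended value is one *evaluation*. The output is an affine combination of listed vectors. All indices and coefficients are chosen in advance, and the coefficients may be negative or large. For an infinite family, a round may use every $k$, and coefficients must be absolutely summable.

This class contains the Mann, Ishikawa, Halpern, cyclic, $W$-mapping and inertial schemes with prescribed parameters. It contains (1.1)–(1.2), with arbitrary steps and weights, on the data $F=0$, $A=M=0$, $B=I$, $\gamma f\equiv x_1$. It excludes line searches, hybrid projections and greedy choices.

A method *meets the tolerances* $\varepsilon_1,\dots,\varepsilon_m$ if its output $x$ satisfies

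$$
\|x-T_kx\|\le\varepsilon_kR\quad(1\le k\le m),\qquad R=\operatorname{dist}\Big(x_1,\bigcap_k\operatorname{Fix}(T_k)\Big),\tag{1.3}
$$

for every $x_1$ and all nonexpansive $T_1,\dots,T_m$ with a common fixed point. For $m\ge2$ and $0<\varepsilon_1\le\dots\le\varepsilon_m\le1/4$, put

$$
\Lambda=\sum_{k=1}^{m-1}\frac1{\varepsilon_k\varepsilon_{k+1}}.\tag{1.4}
$$

We prove the following for fixed-coefficient methods when $\dim H=\infty$.

1. The least number of rounds has order $\Lambda$ (Theorems 3.1 and 3.2). In particular, for equal tolerances the weighted average is optimal in rounds, up to a constant factor.
2. With one evaluation of each mapping, the factor $m$ lost by an average can be reduced to $(4/\pi^2+o(1))\log^2m$, and no further (Theorem 3.3).
3. The least number of evaluations is $\Lambda$ up to logarithmic factors. For equal tolerances it lies between constant multiples of $m/\varepsilon^2$ and $m\log^2m/\varepsilon^2$ (Theorem 3.4).

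Theorem 3.5 and Corollary 3.6 apply these results to (1.1) and to countable families.

Several ingredients come from elsewhere. Arjevani and Shamir [10] used polynomial lower bounds for methods with prescribed coefficients in convex minimization. Lemma 2.3 is a complex analogue of the comparison of degree and sensitivity by Nisan and Szegedy [11], and our test mappings resemble those of Grover's search [12]. The logarithm in Theorem 3.3 is that of triangular truncation. We use the Hilbert matrix as in [13], and the square-root factorization of the summation matrix, for which see [14]. Oswald [15] found a related logarithm for linear relaxation methods. The delayed updates in Theorem 3.4 are a form of chaotic relaxation [16].

## 2. Preliminaries

Fix a common fixed point $v$ of the mappings $T_k$. For a nonexpansive $W$ with $Wv=v$, define

$$
\delta_W(x)=2\langle x-Wx,x-v\rangle=\|x-v\|^2-\|Wx-v\|^2+\|x-Wx\|^2.\tag{2.1}
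$$

Then $\delta_W(x)\ge\|x-Wx\|^2$, and $\delta_W$ is affine in $W$. Hence a finite or countable convex combination $S=\sum_k\beta_kT_k$ satisfies

$$
\sum_k\beta_k\|x-T_kx\|^2\le\delta_S(x).\tag{2.2}
$$

If $y=\sum_ip_iw_i$ is a convex combination of a bounded family, then

$$
\sum_ip_i\|w_i-c\|^2=\|y-c\|^2+\sum_ip_i\|w_i-y\|^2\qquad(c\in H).\tag{2.3}
$$

For $\ell\ge1$, write $W^{[\ell]}x=y_\ell$ for the Halpern iterate defined by

$$
y_0=x,\qquad y_i=\frac{x+iWy_{i-1}}{i+1}.\tag{2.4}
$$

By induction, $W^{[\ell]}$ is nonexpansive and fixes $v$.

**Lemma 2.1** (see [6, 7]). *The point $y=W^{[\ell]}x$ satisfies*

$$
\|y-Wy\|\le\frac{2\|x-y\|}{\ell},\qquad\delta_W(y)\le\frac{4\|x-v\|^2}{\ell+1}.\tag{2.5}
$$

*Proof.* Put $g_i=y_i-Wy_i$ and $a_i=x-y_i$. From (2.4),

$$
y_i-y_{i-1}=\frac{a_i}i-g_{i-1}=\frac{a_{i-1}-ig_{i-1}}{i+1}.
$$

Nonexpansiveness gives $\|g_i-g_{i-1}\|^2\le2\langle g_i-g_{i-1},y_i-y_{i-1}\rangle$. Pair $g_i$ with the first expression above and $g_{i-1}$ with the second, and multiply by $i(i+1)$. The result is $E_i\le E_{i-1}$, where

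$$
E_i=i(i+1)\|g_i\|^2-2(i+1)\langle g_i,a_i\rangle .
$$

Since $E_0=0$, we get $\ell\|g_\ell\|^2\le2\langle g_\ell,x-y\rangle$, which proves the first bound. Adding $\|g_\ell\|^2\le2\langle g_\ell,y-v\rangle$ gives $\|g_\ell\|\le2\|x-v\|/(\ell+1)$. The second bound follows because $\|y-v\|\le\|x-v\|$. □

We use three classical inequalities.

**Lemma 2.2** (Julia, Bernstein, Hilbert). *Let $h$ be a complex polynomial with $|h|\le1$ on the closed unit disc.*

(1) *If $h$ is nonconstant and $h(1)=1$, then $h'(1)$ is real and positive, and*

$$
\frac{|1-h(\zeta)|^2}{1-|h(\zeta)|^2}\le h'(1)\frac{|1-\zeta|^2}{1-|\zeta|^2}\qquad(|\zeta|<1).
$$

(2) *If $\deg h\le n$, then $|h'(1)|\le n$.*

(3) *The $m\times m$ matrix with zero diagonal and off-diagonal entries $1/(k-l)$ has operator norm at most $\pi$.*

**Lemma 2.3.** *Let $p(z_1,\dots,z_K)$ be a complex polynomial of total degree at most $n$ with $p(1,\dots,1)=1$, and let $t_1,\dots,t_K\in(0,1]$. Suppose that $|p(z)|\le1/2$ at every point of the closed unit polydisc at which $|z_i|\le1-t_i$ for some $i$. Then $\sum_i1/t_i\le3n$.*

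*Proof.* The maximum of $|p|$ on the polydisc is at least $1$. It is attained at a point $w$ with $|w_i|=1$ for all $i$. Define

$$
h_i(\zeta)=\frac{p(w_1,\dots,\zeta w_i,\dots,w_K)}{p(w)},\qquad h(\zeta)=\frac{p(\zeta w)}{p(w)}.
$$

These polynomials are bounded by $1$ on the disc and equal $1$ at $\zeta=1$. Moreover $|h_i(1-t_i)|\le1/2$. Lemma 2.2(1) at $\zeta=1-t_i$ yields

$$
\frac13\le\frac{1-|h_i(\zeta)|}{1+|h_i(\zeta)|}\le h_i'(1)\frac{t_i}{2-t_i}\le h_i'(1)\,t_i .
$$

By the chain rule and Lemma 2.2(2), $\sum_ih_i'(1)=h'(1)\le n$. □

The last lemma shows that Halpern steps increase the small weights in (2.2).

**Lemma 2.4.** *Let $S=\sum_j\beta_jT_j$ be a convex combination, and let $d\ge1$ be an integer with $d\beta_k\le1$. Then*

$$
d\beta_k\|x-T_kx\|^2\le24\,\delta_{S^{[d]}}(x)\qquad(x\in H).\tag{2.6}
$$

*Proof.* Define $y_i$ by (2.4) with $W=S$. Put $b_0=0$ and

$$
D_i=\|x-v\|^2-\|y_i-v\|^2,\qquad b_i=\|x-Sy_{i-1}\|,\qquad c_i=\|T_ky_{i-1}-Sy_{i-1}\| .
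$$

Applying (2.3) to $y_i$ and to $Sy_{i-1}$ gives

$$
(i+1)D_i\ge iD_{i-1}+i\beta_kc_i^2+\frac i{i+1}b_i^2 .
$$

Hence $(d+1)D_d\ge\sum_{i=1}^d(i\beta_kc_i^2+b_i^2/2)$.

Since $\|y_{i-1}-x\|\le b_{i-1}$, we have $\|x-T_kx\|\le b_i+c_i+b_{i-1}$. Square this, multiply by $i\beta_k\le1$, and sum over $i$:

$$
\frac{d(d+1)}2\beta_k\|x-T_kx\|^2\le3\sum_{i=1}^di\beta_kc_i^2+6\sum_{i=1}^db_i^2\le12(d+1)D_d .
$$

Finally, $D_d\le\delta_{S^{[d]}}(x)$ by (2.1). □

## 3. Main Results

We start with the lower bound. It needs only linear mappings, in a dimension that does not depend on $m$.

**Theorem 3.1.** *Let $m\ge2$, $\varepsilon_1,\dots,\varepsilon_m\in(0,1/4]$ and $1\le j\le m$, and assume $\dim H\ge1/(8\varepsilon_j^2)$. If a fixed-coefficient method meets these tolerances in $n$ rounds, then*

$$
\sum_{k\ne j}\frac1{\varepsilon_k\max\{\varepsilon_j,\varepsilon_k\}}\le96\,n.\tag{3.1}
$$

*Proof.* For $k\ne j$, put $s_k=\max\{\varepsilon_j,\varepsilon_k\}$ and $t_k=\varepsilon_k/s_k$. Choose $N_k\in\{1,2,4,\dots\}$ with

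$$
\frac1{32s_k^2}<N_k\le\frac1{16s_k^2},
$$

and let $N=\max_kN_k$. Give $\mathbb C^N$ the norm $\|x\|^2=N^{-1}\sum_a|x(a)|^2$. Its real dimension is at most $1/(8\varepsilon_j^2)$, so we may regard it as a subspace of $H$. The mappings below are extended by the identity on its orthogonal complement.

Let $x_1=\mathbf 1=(1,\dots,1)$, and let $T_j$ be the orthogonal projection onto $\mathbb C\mathbf 1$. For each $k\ne j$, split the coordinates into $N_k$ blocks $E_{k,i}$ of equal size. Let $T_k$ multiply the coordinates in $E_{k,i}$ by a complex number $z_{k,i}$ with $|z_{k,i}|\le1$. For every choice of $z=(z_{k,i})$, these mappings are nonexpansive and fix $0$. Thus $R\le1$.

Each round raises the degree in $z$ of the listed vectors by at most one. So the mean $p(z)$ of the coordinates of the output $x$ is a complex polynomial of total degree at most $n$. If all $z_{k,i}=1$, every mapping fixes $\mathbf 1$, and therefore $p(1,\dots,1)=1$.

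Suppose that $|z_{k,i}|\le1-t_k$ for some $(k,i)$. Let $P$ be the coordinate projection onto $E_{k,i}$. By (1.3),

$$
t_k\|Px\|\le\|x-T_kx\|\le\varepsilon_k,\qquad\|x-p(z)\mathbf 1\|=\|x-T_jx\|\le\varepsilon_j .
$$

It follows that

$$
\frac{|p(z)|}{\sqrt{N_k}}=\|P(p(z)\mathbf 1)\|\le\frac{\varepsilon_k}{t_k}+\varepsilon_j\le2s_k ,
$$

so $|p(z)|\le1/2$. Lemma 2.3 now gives $\sum_{k\ne j}N_k/t_k\le3n$. Since $N_k/t_k\ge1/(32s_k\varepsilon_k)$, this proves (3.1). □

In the upper bounds for (1.3), $v$ is the common fixed point nearest to $x_1$, so that $\|x_1-v\|=R$.

**Theorem 3.2.** *Let $\dim H=\infty$, $m\ge2$ and $0<\varepsilon_1\le\dots\le\varepsilon_m\le1/4$. The least number $n^*$ of rounds in which a fixed-coefficient method meets these tolerances satisfies*

$$
\Lambda/192\le n^*\le1354\,\Lambda .\tag{3.2}
$$

*Proof.* Put $\Gamma=\sum_{k=2}^m\varepsilon_k^{-2}$. Since the tolerances are ordered,

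$$
\max\Big\{\frac1{\varepsilon_1\varepsilon_2},\Gamma\Big\}\le\Lambda\le\frac1{\varepsilon_1\varepsilon_2}+\Gamma .\tag{3.3}
$$

Theorem 3.1 with $j=1$ gives $\Gamma\le96n^*$. With $j=2$ it gives $1/(\varepsilon_1\varepsilon_2)\le96n^*$. This proves the lower bound.

For the upper bound, set

$$
\beta_k=\frac{\varepsilon_k^{-2}}\Gamma,\quad S=\sum_{k=2}^m\beta_kT_k,\quad d=\lfloor\varepsilon_2^2\Gamma\rfloor,\quad\ell=\Big\lceil\frac{\varepsilon_2}{\varepsilon_1}\Big\rceil,\quad K=\Big\lceil\frac{26^2}{\varepsilon_2^2}\Big\rceil .
$$

Then $d\ge1$, and $\varepsilon_2^2/(2\varepsilon_k^2)\le d\beta_k\le1$ for $k\ge2$. The method outputs the point $x$ defined by

$$
W=\tfrac12\big(T_1^{[\ell]}+S^{[d]}\big),\qquad z=W^{[K]}x_1,\qquad x=T_1^{[\ell]}z .
$$

By Lemma 2.1,

$$
\delta_{T_1^{[\ell]}}(z)+\delta_{S^{[d]}}(z)=2\delta_W(z)\le8\varepsilon_2^2R^2/26^2 .
$$

The first term gives $\|z-x\|\le\frac3{26}\varepsilon_2R$. The second, together with Lemma 2.4, gives $\|z-T_kz\|\le\frac{\sqrt{384}}{26}\varepsilon_kR\le\frac{20}{26}\varepsilon_kR$ for $k\ge2$. Hence

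$$
\|x-T_kx\|\le\|z-T_kz\|+2\|z-x\|\le\varepsilon_kR\qquad(k\ge2).
$$

The first bound in (2.5) gives $\|x-T_1x\|\le2\|z-x\|/\ell\le\varepsilon_1R$.

The two halves of $W$ are computed in parallel. The number of rounds is therefore at most

$$
(K+1)\max\{\ell,d\}\le677\max\{2/(\varepsilon_1\varepsilon_2),\Gamma\}\le1354\,\Lambda .\qquad\square
$$

An average of $m$ mappings uses $m$ evaluations. We now use the same number of evaluations sequentially. Define the *sweep* $W$ of $T_1,\dots,T_m$ by

$$
\begin{gathered}
y_k=\frac x{2k-1}+\sum_{j=1}^{k-1}\frac{2w_j}{4(k-j)^2-1},\qquad w_k=\frac{y_k+T_ky_k}2\qquad(1\le k\le m),\\
Wx=\frac1\sigma\sum_{j=1}^m\frac{w_j}{2(m-j)+1},\qquad\sigma=\sum_{i=0}^{m-1}\frac1{2i+1}.
\end{gathered}\tag{3.4}
$$

With $\log$ denoting the natural logarithm, put

$$
C_m=\frac4{\pi^2}(\log m+6)^2 .
$$

**Theorem 3.3.** (1) *Let $T_1,\dots,T_m$ be nonexpansive with a common fixed point $v$. Their sweep $W$ is nonexpansive, $\operatorname{Fix}(W)=\bigcap_k\operatorname{Fix}(T_k)$, and*

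$$
\max_k\|x-T_kx\|^2\le C_m\,\delta_W(x)\le2C_m\|x-Wx\|\,\|x-v\|\qquad(x\in H).\tag{3.5}
$$

(2) *Let $\dim H\ge2$. Let $Wx$ be the output, from the starting point $x$, of a fixed-coefficient method that evaluates each $T_k$ at most once. Suppose that, for all nonexpansive $T_1,\dots,T_m$ with a common fixed point $v$, the mapping $W$ is nonexpansive and*

$$
\max_k\|x-T_kx\|^2\le2C\|x-Wx\|\,\|x-v\|\qquad(x\in H).\tag{3.6}
$$

*Then $\sqrt C\ge\frac2\pi(\log m-4)$. If $W$ is a convex combination of $T_1,\dots,T_m$, then $C\ge m-1$.*

*Proof.* (1) Put

$$
p_d=\frac2{4d^2-1}\quad(d\ge1),\qquad q_i=\sum_{d>i}p_d=\frac1{2i+1}\quad(i\ge0).
$$

With $w_j=x$ for $j\le0$, we have $y_k=\sum_{d\ge1}p_dw_{k-d}$. Thus all combinations in (3.4) are convex, so $W$ is nonexpansive and fixes every common fixed point. The reverse inclusion of fixed point sets will follow from (3.5).

The mapping $(I+T_k)/2$ is firmly nonexpansive. Using this and (2.3),

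$$
\|w_k-v\|^2\le\|y_k-v\|^2-\|y_k-w_k\|^2=\sum_{d\ge1}p_d\big(\|w_{k-d}-v\|^2-\|w_{k-d}-w_k\|^2\big).\tag{3.7}
$$

Let $u_j=w_j-x$ for $1\le j\le m$, and let $u_j=0$ for all other integers $j$. Subtract $\|x-v\|^2$ from both sides of (3.7) and sum over $1\le k\le m$. This gives

$$
\sum_{j=1}^mq_{m-j}\big(\|u_j\|^2+2\langle u_j,x-v\rangle\big)+\sum_{k=1}^m\sum_{d\ge1}p_d\|u_k-u_{k-d}\|^2\le0 .
$$

Here $\sum_jq_{m-j}u_j=\sigma(Wx-x)$, and $\sum_jq_{m-j}\|u_j\|^2=\sum_{k>m}\sum_dp_d\|u_k-u_{k-d}\|^2$. Therefore

$$
\mathcal E:=\sum_{k\in\mathbb Z}\sum_{d\ge1}p_d\|u_k-u_{k-d}\|^2\le\sigma\,\delta_W(x).\tag{3.8}
$$

Next we bound each $u_k$ by $\mathcal E$. The Fourier series $|\sin(\xi/2)|=\frac4\pi\sum_{d\ge1}\frac{1-\cos d\xi}{4d^2-1}$ shows that

$$
\sum_{d\ge1}p_d|1-\zeta^d|^2=\frac\pi2|1-\zeta|\qquad(|\zeta|=1).
$$

Define $\phi_j\in H$ by the power series identity $\sum_{j\ge1}\phi_j\zeta^j=(1-\zeta)^{1/2}\sum_ju_j\zeta^j$. Parseval's identity, in the complexification of $H$, gives $\mathcal E=\frac\pi2\sum_j\|\phi_j\|^2$.

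The coefficients $b_i=4^{-i}\binom{2i}i$ of $(1-\zeta)^{-1/2}$ satisfy $b_0=1$ and $b_i^2\le1/(\pi i)$ for $i\ge1$. Since $u_k=\sum_{i=0}^{k-1}b_i\phi_{k-i}$, the Cauchy–Schwarz inequality yields

$$
\|u_k\|^2\le\frac2\pi\Big(1+\frac{1+\log m}\pi\Big)\mathcal E\le\Big(1+\frac{2\log m}{\pi^2}\Big)\mathcal E .
$$

Put $e=w_k-y_k$. By convexity, $\|e\|^2\le\mathcal E$. Also

$$
\|x-T_kx\|\le\|x-T_ky_k\|+\|y_k-x\|=\|u_k+e\|+\|u_k-e\|\le2\big(\|u_k\|^2+\|e\|^2\big)^{1/2}.
$$

Combining these bounds with (3.8) and $\sigma\le1+\frac12\log m$, we obtain

$$
\|x-T_kx\|^2\le\frac4{\pi^2}(\log m+\pi^2)(\log m+2)\,\delta_W(x)\le C_m\delta_W(x).
$$

(2) Add unused evaluations if necessary, and number the mappings in the order of evaluation. Let $y_k$ be the point at which $T_k$ is evaluated, and put $g_k=y_k-T_ky_k$. By induction there are real numbers $h_{kl}$ and $a_k$, independent of the data, such that

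$$
y_k=x-\sum_{l<k}h_{kl}g_l,\qquad Wx=x-\sum_ka_kg_k .
$$

Let $h$ be the strictly lower triangular matrix $(h_{kl})$, and define

$$
G=I+2h,\qquad Q(\theta)=\sum_ka_k\theta_k(G\theta)_k-(a\cdot\theta)^2\qquad(\theta\in\mathbb R^m).
$$

Work in a plane $\mathbb C\subset H$, extending mappings by the identity as before. Take $v=0$, $x=1$ and $T_kz=e^{is\theta_k}z$. As $s\to0$,

$$
\begin{aligned}
y_k&=1+is(h\theta)_k+O(s^2),\\
g_k&=-is\theta_k+\tfrac12s^2\theta_k(G\theta)_k+O(s^3),\\
Wx&=1+is\,a\cdot\theta-\tfrac12s^2\sum_ka_k\theta_k(G\theta)_k+O(s^3).
\end{aligned}
$$

Thus $1-|Wx|^2=s^2Q(\theta)+O(s^3)$. Since $W$ is nonexpansive and fixes $0$, it follows that $Q\ge0$ on $\mathbb R^m$.

Now replace a single $T_k$ by the reflection $z\mapsto e^{is\theta_k}(y_k/\overline{y_k})\,\overline z$. It fixes $0$ and agrees with the rotation at $y_k$, so $Wx$ is unchanged. Its value at $1$ is $1+is(G\theta)_k+O(s^2)$. If $a\cdot\theta=0$, then $|x-Wx|=\frac12s^2Q(\theta)+O(s^3)$. Hence (3.6) implies

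$$
(G\theta)_k^2\le C\,Q(\theta)\qquad(\theta\in a^\perp,\ 1\le k\le m).\tag{3.9}
$$

As $G$ is invertible, $Q$ defines an inner product $\langle\cdot,\cdot\rangle_Q$ on $a^\perp$. By (3.9), there are $\psi_k\in a^\perp$ with $Q(\psi_k)\le C$ such that $(G\theta)_k=\langle\psi_k,\theta\rangle_Q$ on $a^\perp$.

Let $\Delta$ be the matrix with $\Delta_{kl}=1$ for $k\ge l$ and $\Delta_{kl}=0$ otherwise. The matrix $\Theta=G^{-1}\Delta$ is lower triangular. Its $l$th column $\theta^l$ is therefore supported on the indices where $G\theta^l$ equals $1$, and so

$$
Q(\theta^l)=a\cdot\theta^l-(a\cdot\theta^l)^2\le\tfrac14 .
$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $(\Theta^{\mathsf T}a)^\perp$. The columns $\eta^l$ of $\Theta\Pi$ lie in $a^\perp$. Identifying $Q$ with its positive semidefinite matrix, we have

$$
\sum_lQ(\eta^l)=\operatorname{tr}(\Pi\Theta^{\mathsf T}Q\Theta\Pi)\le\operatorname{tr}(\Theta^{\mathsf T}Q\Theta)\le m/4 .
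$$

Since $(\Delta\Pi)_{kl}=\langle\psi_k,\eta^l\rangle_Q$, the trace norm satisfies $\|\Delta\Pi\|_1\le(mC)^{1/2}(m/4)^{1/2}$. The matrix $\Delta(I-\Pi)$ has rank at most one and operator norm at most $m$. Testing $\Delta$ against the matrix in Lemma 2.2(3) now gives

$$
\frac{m\sqrt C}2+m\ge\|\Delta\|_1\ge\frac1\pi\sum_{k>l}\frac1{k-l}=\frac m\pi\sum_{d=2}^m\frac1d\ge\frac m\pi\Big(\log m-\frac12\Big).
$$

Because $\pi+\frac12<4$, this proves $\sqrt C\ge\frac2\pi(\log m-4)$.

For a convex combination with $m\ge2$, we have $G=I$ and $\sum_ka_k=1$. Choose $k$ with $a_k\le1/m$, and take $\theta_k=1-a_k$ and $\theta_l=-a_k$ for $l\ne k$. Then (3.9) reads $(1-a_k)^2\le Ca_k(1-a_k)$, so $C\ge m-1$. □

**Theorem 3.4.** *Under the assumptions of Theorem 3.2, the least number $N^*$ of evaluations with which a fixed-coefficient method meets the tolerances satisfies*

$$
\Lambda/192\le N^*\le c\,\Lambda\log^3(2m)\log(1/\varepsilon_2),\tag{3.10}
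$$

*where $c$ is an absolute constant. If all tolerances equal $\varepsilon$, then*

$$
\frac{m-1}{96\,\varepsilon^2}\le N^*\le\frac{16\,m(\log m+6)^2}{\pi^2\varepsilon^2},\tag{3.11}
$$

*whereas a fixed-coefficient method that evaluates all $m$ mappings in every round needs at least $m(m-1)/(96\varepsilon^2)$ evaluations.*

*Proof.* A method with $N$ evaluations needs at most $N$ rounds, so all the lower bounds follow from Theorems 3.1 and 3.2. For the upper bound in (3.11), output $W^{[K]}x_1$, where $W$ is the sweep and $K=\lfloor4C_m/\varepsilon^2\rfloor$. Then apply (2.5) and (3.5).

For (3.10), let $L=1+\lfloor\log_2m\rfloor$ and $\ell=\lceil\varepsilon_2/\varepsilon_1\rceil$. Put $W_0=T_1^{[\ell]}$ and $\eta_0=\varepsilon_2$. For $1\le s<L$, let $W_s$ be the sweep of the mappings $T_k$ with $2^s\le k<2^{s+1}$ and $k\le m$, and put $\eta_s=\varepsilon_{2^s}$. Set $\omega_s=32C_m/\eta_s^2$. By the contraction principle there is a unique $z^*$ with

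$$
z^*=\frac{x_1+\sum_s\omega_sW_sz^*}{1+\sum_s\omega_s}.
$$

It satisfies

$$
0\le\sum_s\omega_s\delta_{W_s}(z^*)=2\langle x_1-z^*,z^*-v\rangle\le R^2/2 .
$$

The first inequality gives $\|z^*-v\|\le R$. The second, with (2.1) and (3.5), gives

$$
\|z^*-W_0z^*\|\le\varepsilon_2R/8,\qquad\|z^*-T_kz^*\|\le\varepsilon_kR/8\quad(k\ge2).\tag{3.12}
$$

To approximate $z^*$, store vectors $\xi_s$, all equal to $x_1$ at time $0$, and maintain

$$
z=\frac{x_1+\sum_s\omega_s\xi_s}{1+\sum_s\omega_s}.
$$

At each positive multiple of $\tau_s=1/(2L\omega_s)$, replace $\xi_s$ by $W_sz$. Simultaneous replacements are made in a fixed order.

We claim that $\|z-z^*\|\le2Re^{-t}$ at time $t$. Initially $\|\xi_s-W_sz^*\|\le2R$. By induction over the replacements, $\|\xi_s-W_sz^*\|\le2Re^{-t_s}$, where $t_s\ge t-\tau_s$ is the time at which $\xi_s$ was last set. Since $\tau_s\le1$,

$$
\sum_s\omega_se^{\tau_s}\le\sum_s\omega_s(1+2\tau_s)=1+\sum_s\omega_s ,
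$$

and the claim follows.

Stop at $t=\log(16/\varepsilon_2)$, so that $\|z-z^*\|\le\varepsilon_2R/8$, and output $x=W_0z$. By (3.12), $\|x-z^*\|\le\varepsilon_2R/4$. Hence $\|x-T_kx\|\le\varepsilon_kR/8+\varepsilon_2R/2\le\varepsilon_kR$ for $k\ge2$. Also $\|x-z\|\le3\varepsilon_2R/8$, so Lemma 2.1 gives $\|x-T_1x\|\le\varepsilon_1R$.

Before the output step, $W_s$ is called at most $2L\omega_st$ times. A call costs $\ell$ evaluations if $s=0$, and at most $2^s$ otherwise. By the ordering of the tolerances and (3.3),

$$
\ell\,\eta_0^{-2}\le2\Lambda,\qquad\sum_{s\ge1}2^s\eta_s^{-2}\le2\Gamma\le2\Lambda .
$$

The total is at most $256LC_mt\Lambda+\ell$, which proves (3.10). □

We return to the scheme (1.1). Assume the following.

* The bifunction $F$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second.
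* The mapping $f$ is a $\beta$-contraction.
* The operator $B$ is bounded and self-adjoint with $B\ge\bar\gamma I$, where $\gamma>0$ and $\mu=\bar\gamma-\gamma\beta>0$.

Then $x_n\mapsto u_n$ is firmly nonexpansive with fixed point set $EP(F)$ [1, Lemma 2.1]. Moreover $\|I-tB\|\le1-t\bar\gamma$ for $0<t\le\|B\|^{-1}$.

**Theorem 3.5.** *Under these assumptions, let $v\in\Omega$, and let $S$ be a nonexpansive mapping that fixes $v$. In (1.1) take $S_n=S$, $r_n=r>0$, $0<\lambda<2\alpha$ and $\alpha_n=2/(\mu(n+n_0))$, where $n_0\ge2\|B\|/\mu$. Put*

$$
\rho=\max\Big\{\|x_1-v\|,\frac{\|\gamma f(v)-Bv\|}\mu\Big\},\qquad\tau=1-\frac\lambda{2\alpha},\qquad D_n=\frac{8(n_0+1)\rho^2}{n+n_0}.
$$

*Then $\|x_n-u_n\|^2+\tau\|u_n-y_n\|^2\le D_n$ and $\delta_S(y_n)\le6D_n/\tau$. In particular:*

(1) *if $S=\sum_k\beta_kT_k$ is a finite or countable convex combination, then $\sum_k\beta_k\|y_n-T_ky_n\|^2\le6D_n/\tau$;*

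(2) *if $S$ is the sweep of $T_1,\dots,T_m$, then $\max_{k\le m}\|y_n-T_ky_n\|^2\le6C_mD_n/\tau$.*

*Proof.* The first step follows [5]. Write $Sy_n=Ux_n$, where $U$ is nonexpansive, independent of $n$, and fixes $v$. The mapping

$$
x\mapsto Ux+\alpha_n(\gamma f(x)-BUx)
$$

is a $(1-\mu\alpha_n)$-contraction that moves $v$ by at most $\mu\alpha_n\rho$. Hence $\|x_n-v\|\le\rho$, and

$$
\|\gamma f(x_n)-BUx_n\|\le(\mu+\gamma\beta+\|B\|)\rho\le2\|B\|\rho .
$$

Put $N=n+n_0$ and $K=2(n_0+1)\rho$, so that $K\ge4\|B\|\rho/\mu$. Then

$$
\|x_{n+2}-x_{n+1}\|\le\frac{N-1}{N+1}\|x_{n+1}-x_n\|+\frac K{N(N+1)} .
$$

Since $\|x_2-x_1\|\le2\rho$, induction gives $\|x_{n+1}-x_n\|\le K/N$. Also $\|x_{n+1}-Ux_n\|\le K/N$. Consequently both $\|x_n-Sy_n\|^2$ and $\|x_n-v\|^2-\|Sy_n-v\|^2$ are at most $2\rho\cdot2K/N=D_n$.

Put $a=\lambda(Au_n-Av)$. Firm nonexpansiveness of the two resolvents and inverse strong monotonicity give

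$$
\begin{aligned}
\|x_n-v\|^2-\|u_n-v\|^2&\ge\|x_n-u_n\|^2,\\
\|u_n-v\|^2-\|y_n-v\|^2&\ge\frac{2\alpha-\lambda}\lambda\|a\|^2+\|u_n-y_n-a\|^2\ge\tau\|u_n-y_n\|^2 .
\end{aligned}
$$

Therefore

$$
\|x_n-u_n\|^2+\tau\|u_n-y_n\|^2+\big(\|y_n-v\|^2-\|Sy_n-v\|^2\big)\le D_n .\tag{3.13}
$$

The bracket is nonnegative, which proves the first assertion. By the triangle and Cauchy–Schwarz inequalities,

$$
\|y_n-Sy_n\|^2\le\frac3\tau\big(\tau\|y_n-u_n\|^2+\|u_n-x_n\|^2+\|x_n-Sy_n\|^2\big).
$$

With (2.1) and (3.13), this yields $\delta_S(y_n)\le6D_n/\tau$. Statements (1) and (2) follow from (2.2) and (3.5). □

For a countable family, Theorem 3.1 shows that the summability of the weights reflects a restriction on every fixed-coefficient method.

**Corollary 3.6.** *Let $\dim H=\infty$, and let $c_1,c_2,\dots$ be positive numbers. The following are equivalent.*

(1) *There is a constant $c>0$ such that, for each $n\ge1$, some fixed-coefficient method with $n$ rounds guarantees*

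$$
\|x-T_kx\|\le\frac{c\,c_kR}{\sqrt n}\qquad(k\ge1)
$$

*for every starting point and every sequence of nonexpansive mappings with a common fixed point.*

(2) $\sum_kc_k^{-2}<\infty$.

*Proof.* Assume (1). Fix $m$, and take $T_k=I$ for $k>m$. For large $n$, the numbers $\varepsilon_k=cc_k/\sqrt n$ with $k\le m$ are at most $1/4$. Apply Theorem 3.1 with $j=1$, and then let $m\to\infty$:

$$
\sum_{k\ge2}\frac1{c_k\max\{c_1,c_k\}}\le96c^2 .
$$

Only finitely many $c_k$ can be smaller than $c_1$, so (2) follows.

Conversely, let $s=\sum_kc_k^{-2}$ and $S=s^{-1}\sum_kc_k^{-2}T_k$. By (2.2) and (2.5), the point $x=S^{[n]}x_1$ satisfies (1) with $c=2\sqrt s$. □

For example, no choice of steps and weights in (1.1)–(1.2) guarantees residuals $O\big(R\sqrt{k\log(k+1)/n}\big)$ uniformly in $k$ and $n$, even on the data $F=0$, $A=M=0$, $B=I$, $\gamma f\equiv x_1$. On the same data, a fixed infinite average gives $O\big(R\sqrt{k/n}\,\log(k+1)\big)$.

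*Remark 3.7.* Theorem 3.1 fails without the restriction to fixed coefficients. Suppose that in each round one moves from $x$ to $(x+T_kx)/2$, where $k$ has the largest residual. Then $\|x-v\|^2$ decreases by at least $\|x-T_kx\|^2/4$. This finds a point with all residuals at most $\varepsilon R$ within $\lceil4/\varepsilon^2\rceil$ rounds, for every $m$. Fixing the coefficients therefore costs a factor of order at least $m$ in rounds.

*Remark 3.8.* The value $\lambda=2\alpha$ is admitted in [1], but it must be excluded both there and in Theorem 3.5. Take $H=\mathbb R$, $F=0$, $M=0$, $A=B=I$, $\lambda=2$, $S_n=-I$ and $\gamma f\equiv x_1=1$. Then $x_n=1$ for all $n$, although $0$ is the only common solution.

*Remark 3.9.* Theorem 3.3(2) covers only constructions that evaluate each mapping at most once. We do not know whether the logarithmic factors in (3.10) and (3.11) are necessary for general fixed-coefficient methods.
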